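\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\MNN}{\texttt{MNN}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
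\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\oH}{\overline{\mathbf{H}}}
\newcommand{\oT}{\overline{\mathbf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\medskip\underline{\emph{#1}}}

\title{A Short Proof of the Entry-wise Guarantee\\ for Mask Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mask Nearest Neighbor (MNN), an algorithm of Jedra, Mann, Park and Shah, completes a matrix whose entries and observation pattern depend on the same latent factors. We give a short proof of their main theorem, an entry-wise error bound of order $n^{-(2-\beta)/(2d)}\sqrt{\log n}$. It rests on two observations. The latent distances are needed only up to a constant factor, which the singular vector equation provides directly. And three $d\times d$ anchor blocks, at locations fixed in advance, certify the imputation of every missing entry. The proof uses no nets, no $\sin\Theta$ theorem and no perturbation theory for pseudo-inverses. It covers the whole stated range $d\ge3$, $\beta<1/4$, with the same sample size condition and a polynomial constant. We make one correction to the statement: if the noise is so large that the bound is vacuous, the predictions must be clipped to the range of the outcomes.
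\end{abstract}

\section{Introduction}

In matrix completion, one sees noisy values of some entries of a matrix $\mathbf X$ and wants to estimate all of them. The positions that were seen form a binary matrix $\bA$, the mask.

\paragraph{The MNAR framework.} When entries are missing completely at random, the mask says nothing about $\mathbf X$. When they are missing not at random (MNAR), it can say a great deal: what a user chooses to rate already reflects the user's taste. Jedra, Mann, Park and Shah \cite{JMPS} model this by letting the same latent vectors drive the mask and the outcomes. Their algorithm \MNN{} clusters rows and columns using the mask, averages over the well-observed blocks, and imputes the other blocks. Their Theorem~1 bounds its error on every entry.

\paragraph{The Question Of Interest.} The proof of that theorem takes four appendices and well over a dozen lemmas. We ask:
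\begin{center}
\emph{How little must be known about the estimated distances and the revealed blocks\\ to obtain the same guarantee?}
\end{center}

\subsection{Prior work}

\paragraph{Confounding-aware MNAR models.} The closest work is \cite{JMPS} itself, and we know of no other proof of its theorem. That proof controls the distances through Wedin's theorem and counts observations over a net of the sphere. For each missing block, it builds anchors from a geodesic, two caps and two inscribed regular simplices, and then applies a perturbation theorem for pseudo-inverses. We keep its division into clustering, anchors and imputation. We also keep two of its ideas: anchors should lie where both the user and the item are well observed, and they can be pulled back through the normalized feature maps, which are onto. Other MNAR models and estimators are studied in \cite{ADSS,CNXZ}.

\paragraph{Entry-wise tools.} Substituting the eigenvector equation into itself is a known route to entry-wise bounds, sometimes called the Neumann trick \cite{EKYY,EBW,CTP}. Our distance bound is a two-step version of it. Imputation from anchor rows and columns is the skeleton, or CUR, formula, whose stability is analyzed in \cite{SSXY,HH}. We prove the cases we need.

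\subsection{Contributions}

\begin{itemize}
\item[(a)] \emph{Distances from one identity.} We never compare the empirical singular subspace with the true one. A three-term identity shows that the spectral embedding is close to a well-conditioned linear image of the latent vectors, and this suffices (Lemma~\ref{lem:distance}).
\item[(b)] \emph{Three anchor blocks for the whole matrix.} Among three unit vectors that sum to zero, one is suitable for any given user and item. The anchors near it are read off the columns of $d^{-1/2}\one\one^\top+t\bI$, whose least singular value is $t$ (Appendix~\ref{app:pattern}).
\item[(c)] \emph{A complete proof from few tools.} Beyond linear algebra, we use only three standard tail bounds and the Borsuk--Ulam theorem (Appendix~\ref{app:helper}). Section~\ref{sec:comparison} compares Theorem~\ref{thm:main} with the printed statement and explains the correction for large noise.
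\end{itemize}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\sigma_d(\cdot)$ for the $d$th largest singular value, $\be_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $\cS^{d-1}$ for the unit sphere of $\RR^d$. Weyl's inequality $|\sigma_d(\bM)-\sigma_d(\bM')|\le\norm{\bM-\bM'}$ is used without comment. So is the fact that the norm of a $d\times d$ matrix is at most $d$ times its largest entry in absolute value.

\section{Model Description}\label{sec:model}

We work in the model of \cite{JMPS}.

\paragraph{Latent factor model.} The $n$ users and $n$ items carry independent uniform vectors $\bu_i,\bv_j\in\cS^{d-1}$. These are the rows of $\bU,\bV\in\RR^{n\times d}$.

\paragraph{Outcomes.} The entries to be estimated are $x_{ij}=f(\bu_i,\bv_j)=\theta(\bu_i)^\top\phi(\bv_j)$, where $\theta,\phi:\cS^{d-1}\to[-B,B]^d$ are $L$-Lipschitz. Hence
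\begin{equation}\label{eq:lip}
|f|\le dB^2,\qquad |f(\bu,\bv)-f(\bu',\bv')|\le\sqrt d\,LB\,(\norm{\bu-\bu'}+\norm{\bv-\bv'}).
\end{equation}
Both maps are \emph{non-degenerate} with parameters $m,\kappa>0$. For $\theta$ this means that, with $\tilde\theta=\theta/\norm{\theta}$,
\[
\norm{\theta(\bx)}\ge m,\qquad \norm{\tilde\theta(\bx)-\tilde\theta(\by)}\ge\kappa\norm{\bx-\by}\qquad\text{for all }\bx,\by\in\cS^{d-1}.
\]

\paragraph{Observation model.} Let $\rho=n^{-\beta}$. Given the latent vectors, the entries $a_{ij}$ of $\bA$ are independent Bernoulli variables with means $p_{ij}=\frac\rho2(1+\bu_i^\top\bv_j)$; we write $\bP=(p_{ij})$. Where $a_{ij}=1$, we see $y_{ij}=x_{ij}+\xi_{ij}$. Given $(\bU,\bV,\bA)$, the $\xi_{ij}$ are independent, centered and $\sigma^2$-sub-gaussian.

\section{Mask Nearest Neighbor (MNN)}

We recall the algorithm of \cite{JMPS}. It has two parameters, $\varepsilon_n$ and $N_n$.

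\subsection{Distance Estimation, Clustering}
Let $\widetilde\bA=\bA-\frac\rho2\one\one^\top$, and let the columns of $\bW\in\RR^{n\times d}$ be its $d$ leading right singular vectors. Users are compared through the rows of the truncation $\widetilde\bA\bW\bW^\top$, that is, through the pseudometric
\[
\hat d_{ik}=\frac2\rho\sqrt{\frac dn}\,\norm{\bW^\top\widetilde\bA^\top(\be_i-\be_k)}.
\]
Without looking at the outcomes, choose a maximal set $\cU^\star$ of \emph{central} users at mutual estimated distances at least $6\varepsilon_n$. Assigning each user to a nearest center gives clusters $\cU_i$, $i\in\cU^\star$. The same procedure applied to $\widetilde\bA^\top$ gives item clusters $\cV_j$, $j\in\cV^\star$.

\subsection{Outcome Prediction}
For centers $i,j$, put $h_{ij}=f(\bu_i,\bv_j)$. The block $(i,j)$ is \emph{revealed} if $\cU_i\times\cV_j$ contains at least $N_n$ observations, and then $\bar h_{ij}$ is their average. Otherwise it is \emph{missing}. Write $\bH=(h_{ij})$ and $\oH=(\bar h_{ij})$.

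For a revealed block, set $\hat h_{ij}=\bar h_{ij}$. For a missing block, call a pair of $d$-element sets $\cI\subseteq\cU^\star$, $\cJ\subseteq\cV^\star$ \emph{admissible} if all blocks in $\{i\}\times\cJ$, $\cI\times\cJ$ and $\cI\times\{j\}$ are revealed. Take an admissible pair that maximizes $\sigma_d(\oH_{\cI,\cJ})$, and set
\[
\hat h_{ij}=\oH_{i,\cJ}\,(\oH_{\cI,\cJ})^\dagger\,\oH_{\cI,j},
\]
where $\dagger$ denotes the pseudo-inverse. The prediction is $\hat x_{k\ell}=\hat h_{ij}$ for all $(k,\ell)\in\cU_i\times\cV_j$.

\section{Prediction Guarantee of MNN}\label{sec:guarantee}

Theorem~\ref{thm:main} follows from three propositions, proved in Appendices \ref{app:cluster}--\ref{app:impute}. Throughout, $d\ge3$, $0<\beta\le1/4$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:tuning}
r=n^{-\frac{2-\beta}{2d}},\qquad \Lambda=\log\frac{en}{\delta},\qquad \varepsilon_n=2r,\qquad N_n=\frac{n^2\rho\,r^{2d-2}}{512}=\frac1{512\,r^2}.
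\end{equation}
We assume the sample size condition of \cite{JMPS},
\begin{equation}\label{eq:size}
n\ge\Big(\frac{CLBd^3}{m^2\kappa^4}\,\Lambda\Big)^{2d},
\end{equation}
where $C$ is a universal constant. The value $C=10^{10}$ works everywhere below.

Non-degeneracy gives $m\le\sqrt dB$, and at antipodal points it gives $\kappa\le1$. Also $m\kappa\le L$, because $m\tilde\theta$ is the projection of $\theta$ onto the ball of radius $m$, and this projection is $1$-Lipschitz. So $LB/(m^2\kappa^4)\ge d^{-1/2}$. Since $r\le n^{-1/(2d)}$ and $d\ge3$, condition \eqref{eq:size} implies
\begin{equation}\label{eq:small}
n^{1/6}\ge Cd^2\Lambda,\qquad r\le\frac1{C\Lambda},\qquad d^3LBr\le\frac{m^2\kappa^2}{C}.
\end{equation}
We abbreviate
\[
\eta=70\big(\sqrt d\,LB+\sigma\sqrt\Lambda\big)r,\qquad \gamma=\frac{m^2\kappa^2}{1600},\qquad \cB^{\bu}(\bz)=\{k:\norm{\bu_k-\bz}\le2r\},
\]
and define $\cB^{\bv}(\bz)$ in the same way for items. Note that $\gamma\le dB^2$.

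\subsection{Clustering, Denoising}

\begin{proposition}\label{prop:cluster}
With probability at least $1-\delta/2$, the following hold for all $i\in\cU^\star$ and $j\in\cV^\star$.
\begin{itemize}
\item[(i)] $\cB^{\bu}(\bu_i)\subseteq\cU_i\subseteq\{k:\norm{\bu_k-\bu_i}\le26r\}$, and likewise for $\cV_j$.
\item[(ii)] If the block $(i,j)$ is revealed, then $|\bar h_{ij}-h_{ij}|\le\eta$.
\item[(iii)] If $\bu_i^\top\bv_j\ge-2/3$, then the block $(i,j)$ is revealed.
\end{itemize}
\end{proposition}

\subsection{Observation Pattern of \texorpdfstring{$\oH$}{H}}

\begin{proposition}\label{prop:pattern}
With probability at least $1-\delta$, the conclusions of Proposition~\ref{prop:cluster} hold and every missing block has an admissible pair with $\sigma_d(\bH_{\cI,\cJ})\ge3\gamma$.
\end{proposition}

\subsection{The completed matrix}

\begin{proposition}\label{prop:impute}
Suppose $d\eta\le\gamma$. On the event of Proposition~\ref{prop:pattern}, every block satisfies
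\[
|\hat h_{ij}-h_{ij}|\le12\,d^4B^4\,\eta/\gamma^2 .
\]
\end{proposition}

\subsection{Main prediction error guarantee}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $0<\beta\le1/4$ and $\delta\in(0,1)$, and assume \eqref{eq:size}. With the parameters \eqref{eq:tuning}, the predictions of \MNN{} satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\max_{k,\ell\in[n]}|\hat x_{k\ell}-x_{k\ell}|\le K\,n^{-\frac{2-\beta}{2d}}\sqrt{\log\frac{en}\delta},
\qquad K=\frac{Cd^4B^4(\sqrt d\,LB+\sigma)}{m^4\kappa^4}.
\end{equation}
Here the predictions are left unchanged unless
\begin{equation}\label{eq:loud}
\sigma r\sqrt\Lambda>\frac{m^2\kappa^2}{Cd}.
\end{equation}
In that case the right side of \eqref{eq:main} exceeds the length of the outcome range $[-dB^2,dB^2]$, and the predictions are clipped to this range.
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:main}.} Work on the event of Proposition~\ref{prop:pattern}, on which every prediction is defined.

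\step{Step 1. (The main case).} Suppose \eqref{eq:loud} fails. Then \eqref{eq:small} gives $d\eta\le140\,m^2\kappa^2/C\le\gamma$, so Proposition~\ref{prop:impute} applies. For $(k,\ell)\in\cU_i\times\cV_j$, Proposition~\ref{prop:cluster}(i) and \eqref{eq:lip} give $|x_{k\ell}-h_{ij}|\le\eta$. Therefore
\[
|\hat x_{k\ell}-x_{k\ell}|\le\eta+12\,d^4B^4\eta/\gamma^2\le13\,d^4B^4\eta/\gamma^2\le Kr\sqrt\Lambda .
\]

\step{Step 2. (The vacuous case).} Under \eqref{eq:loud}, we have $Kr\sqrt\Lambda>d^3B^4/(m^2\kappa^2)\ge d^2B^2>2dB^2$. A clipped prediction errs by at most $2dB^2$. \qed

\section{Comparison with the original statement}\label{sec:comparison}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Parameters and range.} The values \eqref{eq:tuning} are the ones used in the proofs of \cite{JMPS}. The statement of Theorem~1 there has $d-1$ in place of $2d$ in the exponent of $\varepsilon_n$; Step~3 of its proof shows that this is a misprint. Its hypothesis $d>9/4$ means $d\ge3$. Its proof also requires $\varepsilon_n\gtrsim n^{2\beta-1/2}\sqrt\Lambda$, which for large $n$ forces $\beta<(d-2)/(4d-1)$. Lemma~\ref{lem:distance} below is sharper and reaches every $\beta\le1/4$.

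\paragraph{Large noise.} The printed theorem does not mention clipping. Its proof, however, excludes the regime \eqref{eq:loud}, up to the value of the constant. Appendix~C of \cite{JMPS} needs $d\sigma r\sqrt\Lambda\lesssim m^2\kappa^4$, and drops $\sigma$ when it turns this into a condition on $n$. The regime is an extreme one: since $r\le n^{-7/(8d)}$, conditions \eqref{eq:size} and \eqref{eq:loud} together force $\sigma>LB\,n^{3/(8d)}$. The next lemma shows that in the model of Section~\ref{sec:model} some such proviso is necessary, whatever the value of $K$.

\begin{lemma}\label{lem:clip}
Fix $d,\beta,\theta,\phi$. For every large $n$ there is a $\sigma$ such that, for every $T$, some $\sigma^2$-sub-gaussian noise makes the unclipped error exceed $T$ with probability more than $1/2$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:clip}.} Let $D_\pm$ be the caps of Euclidean radius $54r$ around $\pm\be_1$, and put $g_{k\ell}=1\{\bu_k\in D_+\}+1\{\bv_\ell\in D_-\}$. For $0<t\le1$, let $\xi_{k\ell}=(g_{k\ell}-x_{k\ell})\zeta_{k\ell}+t\omega_{k\ell}$. Here $\omega_{k\ell}$ is standard Gaussian, $\zeta_{k\ell}$ equals $1-n^3$ with probability $n^{-3}$ and $1$ otherwise, and all of these are independent of everything else. This noise is centered, and is sub-gaussian with a $\sigma$ that does not depend on $t$. With probability at least $1-1/n$, every observation equals $g_{k\ell}+t\omega_{k\ell}$.

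Work on the event of Proposition~\ref{prop:pattern} with $\delta=1/10$, using only its conclusions that do not involve the noise. Clusters have diameter at most $52r$. With probability $1-o(1)$, the sets $\cB^\bu(\be_1)$ and $\cB^\bv(-\be_1)$ are nonempty, so some block $(i,j)$ lies inside $D_+\times D_-$. Since $p_{k\ell}=\rho\norm{\bu_k+\bv_\ell}^2/4$, the expected number of observations with $\norm{\bu_k-\be_1},\norm{\bv_\ell+\be_1}\le106r$ is $O(n^2\rho r^{2d})=O(1)$, whereas $N_n\to\infty$. So with probability $1-o(1)$, every block meeting $D_+\times D_-$ is missing.

In any pair admissible for $(i,j)$, the user clusters then avoid $D_+$ and the item clusters avoid $D_-$. Let $\bZ$ be the matrix of block averages of $\omega$. The imputed value is
\[
(\one^\top+t\bZ_{i,\cJ})(t\bZ_{\cI,\cJ})^{-1}(\one+t\bZ_{\cI,j}).
\]
Almost surely, for each of the finitely many admissible pairs, the Gaussian matrix $\bZ_{\cI,\cJ}$ is invertible and $\one^\top\bZ_{\cI,\cJ}^{-1}\one\ne0$. Hence $|\hat h_{ij}|\to\infty$ as $t\to0$, on an event of probability at least $9/10-o(1)$. \qed

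The law of this noise depends on the latent vectors. Both our proof and that of \cite{JMPS} allow this. If it is forbidden, the lemma does not apply, and we make no claim either way about unclipped predictions in the vacuous regime \eqref{eq:loud}.

\section{Conclusion}

The guarantee for \MNN{} needs only coarse information. Each cluster lies between two balls of comparable radii, and one of three anchor blocks is available to each missing block. The rate comes from the identity $n^2\rho r^{2d}=1$: a block of radius about $r$ holds about $r^{-2}$ observations, so its bias and its noise are both of order $r$.

\appendix

\section{Proof of Proposition \ref{prop:cluster}}\label{app:cluster}

Call an event \emph{likely} if it fails with probability at most $e^{-3\Lambda}$, conditionally on whatever has been fixed. Lemma~\ref{lem:tails} lists the three kinds we use. This appendix intersects fewer than $10n^2$ likely events, so the total failure probability is at most $10n^2e^{-3\Lambda}\le\delta/2$.

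\subsection{Distance Estimation}

\begin{lemma}\label{lem:distance}
On an intersection of $4n+3$ likely events, all users $i,k$ satisfy
\[
\tfrac12\norm{\bu_i-\bu_k}-r\le\hat d_{ik}\le2\norm{\bu_i-\bu_k}+r,
\]
and the same holds for items.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:distance}.} By symmetry it suffices to treat users. Put
\[
\alpha=\sqrt{\frac dn},\qquad \tau=10d\sqrt{\frac{\Lambda}{n\rho}},\qquad \bE=\frac{2d}{n\rho}(\bA-\bP),\qquad \bG=\frac{2d}{n\rho}\widetilde\bA=\alpha^2\bU\bV^\top+\bE .
\]
We have $n\rho r^2\ge n^{(1-2\beta)/3}\ge n^{1/6}$ and $\rho\sqrt n\ge n^{1/4}$. So \eqref{eq:small} gives $\tau\le r/16\le0.1$ and $\tau^2\le\alpha$.

\step{(1) Concentration.} Lemma~\ref{lem:tails}(a), applied to $\sum_k(\bu_k\bu_k^\top-\bI/d)$ with $v=n$, makes $\norm{\alpha^2\bU^\top\bU-\bI}\le\tau$ likely. The same holds for $\bV$. Fix such latent vectors. The singular values of $\alpha\bU$ and $\alpha\bV$ then lie in $[0.9,1.1]$.

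The variables $a_{k\ell}-p_{k\ell}$ are independent, centered and bounded by $1$, with variance at most $\rho$. Fix a user $i$ and a unit vector $\bw\in\RR^n$. Lemma~\ref{lem:tails}(a) applies with $v=n\rho$ to each of
\[
\sum_{k,\ell}(a_{k\ell}-p_{k\ell})\,\be_k\be_\ell^\top,\qquad
\sum_\ell(a_{i\ell}-p_{i\ell})\,\bv_\ell,\qquad
\sum_{k\ne i}\sum_\ell(a_{k\ell}-p_{k\ell})\,w_\ell\,\bu_k .
\]
After multiplication by $2d/(n\rho)$, each is thus likely to have norm at most $\tau$. Let $\bb=\bE^\top\be_i$ be the $i$th row of $\bE$. The third sum does not involve this row, so we may condition on $\bb$ and take $\bw$ parallel to it. Since $\bU^\top\bE\bb=\norm{\bb}^2\bu_i+\sum_{k\ne i}(\bE\bb)_k\bu_k$, we obtain, for every $i$,
\begin{equation}\label{eq:conc}
\norm{\bb}\le\norm{\bE}\le\tau,\qquad \norm{\bV^\top\bb}\le\tau,\qquad \norm{\bU^\top\bE\bb}\le\norm{\bb}^2+\tau\norm{\bb}\le\tau .
\end{equation}
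In particular, $\norm{\bG}\le1.31$ and $\sigma_d(\bG)\ge0.71$.

\step{(2) The embedding.} By definition, $\hat d_{ik}=\norm{\hat\bu_i-\hat\bu_k}$, where
\[
\hat\bu_i=\alpha^{-1}\bW^\top\bG^\top\be_i=\bM\bu_i+\alpha^{-1}\bW^\top\bb,\qquad \bM=\alpha\bW^\top\bV .
\]
Clearly $\norm{\bM}\le1.1$. From $\bG\bW=\alpha\bU\bM^\top+\bE\bW$ we get $0.71\le\sigma_d(\bG\bW)\le1.1\,\sigma_d(\bM)+0.1$, so $\sigma_d(\bM)\ge1/2$.

It remains to bound $\bW^\top\bb$. The columns of $\bW$ are orthonormal eigenvectors of $\bG^\top\bG$ with eigenvalues at least $1/2$, so $\norm{\bW^\top\bb}\le2\norm{\bG^\top\bG\bb}$. Expand
\[
\bG^\top\bG\bb=\alpha^2\bG^\top\bU(\bV^\top\bb)+\alpha^2\bV(\bU^\top\bE\bb)+\bE^\top\bE\bb .
\]
By \eqref{eq:conc}, the three terms have norms at most $1.5\alpha\tau$, $1.1\alpha\tau$ and $\tau^3\le\alpha\tau$. Hence $\norm{\hat\bu_i-\bM\bu_i}\le8\tau\le r/2$ for every $i$, and the lemma follows. \qed

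\subsection{Clustering, Denoising}

\step{(i) Shape of the clusters.} By maximality of $\cU^\star$, each $k\in\cU_i$ has $\hat d_{ik}<12r$. Lemma~\ref{lem:distance} then gives $\norm{\bu_k-\bu_i}\le26r$. If instead $k\in\cB^\bu(\bu_i)$ for a center $i$, then $\hat d_{ik}\le5r$. Centers are at least $12r$ apart in $\hat d$, so every other center is at least $7r$ from $k$. Thus $k\in\cU_i$.

\step{(ii) Block averages.} Condition on $(\bU,\bV,\bA)$ and the clusters. By Lemma~\ref{lem:tails}(c), the average noise in a revealed block is likely to be at most $3\sigma\sqrt{\Lambda/N_n}\le70\sigma r\sqrt\Lambda$ in absolute value. By (i) and \eqref{eq:lip}, every $x_{k\ell}$ in the block $(i,j)$ is within $52\sqrt d\,LBr$ of $h_{ij}$. These two bounds add up to at most $\eta$.

\step{(iii) Revealed blocks.} We use a standard cap estimate (cf.\ \cite{Ball}). A cap of Euclidean radius $2r$ contains one of angular radius $\pi r/2$. By concavity, $\sin(rs)\ge r\sin s$ on $[0,\pi/2]$, so the measure of the cap is at least
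\[
\frac{r\int_0^{\pi/2}\sin^{d-2}(rs)\,ds}{2\int_0^{\pi/2}\sin^{d-2}s\,ds}\ge\frac{r^{d-1}}2 .
\]
Now $nr^{d-1}/2=1/(2r\sqrt\rho)\ge24\Lambda$. So for any fixed $\bz\in\cS^{d-1}$, Lemma~\ref{lem:tails}(b) makes it likely that
\begin{equation}\label{eq:ball}
|\cB^\bu(\bz)|\ge\frac1{4r\sqrt\rho}.
\end{equation}
Conditioning on $\bu_i$ gives the same bound for $\cB^\bu(\bu_i)$, which always contains $i$, and likewise for $\cB^\bv(\bv_j)$.

Fix latent vectors that satisfy these $2n$ bounds, and take any $i,j\in[n]$ with $\bu_i^\top\bv_j\ge-2/3$. Every pair in $\cB^\bu(\bu_i)\times\cB^\bv(\bv_j)$ is observed with probability at least $\frac\rho2(\frac13-4r)\ge\rho/8$. The expected number of observations in this product is therefore at least $1/(128r^2)\ge24\Lambda$. By Lemma~\ref{lem:tails}(b), it is likely to contain at least $N_n$ of them. Intersect these events over all such $i,j$. When $i$ and $j$ are centers, the product lies in $\cU_i\times\cV_j$ by (i), so the block is revealed. \qed

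\section{Proof of Proposition \ref{prop:pattern}}\label{app:pattern}

\begin{lemma}\label{lem:frame}
For each $\bz\in\cS^{d-1}$, there are $\bx_1,\dots,\bx_d\in\cS^{d-1}$ within distance $1/10$ of $\bz$ such that $\sigma_d([\theta(\bx_1)\ \cdots\ \theta(\bx_d)])\ge m\kappa/20$. The same holds for $\phi$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:frame}.} Choose orthonormal coordinates in the target space so that $\tilde\theta(\bz)=\one/\sqrt d$. The matrix $\one\one^\top/\sqrt d+(\kappa/10)\bI$ has least singular value $\kappa/10$. Its columns $\bw_k=\tilde\theta(\bz)+(\kappa/10)\be_k$ have norms in $[1,2]$.

The map $\tilde\theta$ is continuous and injective, so by Lemma~\ref{lem:onto} there is an $\bx_k$ with $\tilde\theta(\bx_k)=\bw_k/\norm{\bw_k}$. Then $\theta(\bx_k)$ is $\bw_k$ times a scalar that is at least $m/2$, which gives the singular value bound. Projection onto the unit ball is $1$-Lipschitz, so
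\[
\kappa\norm{\bx_k-\bz}\le\norm{\tilde\theta(\bx_k)-\tilde\theta(\bz)}\le\norm{\bw_k-\tilde\theta(\bz)}=\kappa/10 .
\]
This gives the distance bound. \qed

\paragraph{Proof of Proposition \ref{prop:pattern}.} Fix three unit vectors with sum zero. For each of them, say $\bz$, Lemma~\ref{lem:frame} gives points $\bx_1,\dots,\bx_d$ for $\theta$ and $\by_1,\dots,\by_d$ for $\phi$. The matrix $(f(\bx_k,\by_\ell))_{k,\ell}$ has least singular value at least $(m\kappa/20)^2=4\gamma$.

These $6d$ points are deterministic. By \eqref{eq:ball}, all the sets $\cB^\bu(\bx_k)$ and $\cB^\bv(\by_\ell)$ are nonempty, except with probability at most $6de^{-3\Lambda}\le\delta/2$. Assume this and the event of Proposition~\ref{prop:cluster}.

\step{(1) Three anchor blocks.} By Proposition~\ref{prop:cluster}(i), there are centers $i_k,j_\ell$ with $\norm{\bu_{i_k}-\bx_k}\le28r$ and $\norm{\bv_{j_\ell}-\by_\ell}\le28r$. By \eqref{eq:lip} and \eqref{eq:small},
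\[
\sigma_d\big((h_{i_kj_\ell})_{k,\ell}\big)\ge4\gamma-56\,d^{3/2}LBr\ge3\gamma .
\]
In particular no row or column repeats, so $\cI_\bz=\{i_1,\dots,i_d\}$ and $\cJ_\bz=\{j_1,\dots,j_d\}$ have $d$ elements each. All their latent vectors are within $1/10+28r\le1/6$ of $\bz$.

\step{(2) One of them is admissible.} Any two of the three vectors sum to a unit vector. So a unit vector has inner product below $-1/2$ with at most one of them. Given a missing block $(i,j)$, we can therefore choose $\bz$ among the three with $\bu_i^\top\bz\ge-1/2$ and $\bv_j^\top\bz\ge-1/2$. Then all of $\bu_i^\top\bv_{j_\ell}$, $\bu_{i_k}^\top\bv_{j_\ell}$ and $\bu_{i_k}^\top\bv_j$ are at least $-2/3$. By Proposition~\ref{prop:cluster}(iii), the pair $(\cI_\bz,\cJ_\bz)$ is admissible. \qed

\section{Proof of Proposition \ref{prop:impute}}\label{app:impute}

Revealed blocks are covered by Proposition~\ref{prop:cluster}(ii). For a missing block $(i,j)$, let $(\cI,\cJ)$ be the pair that the algorithm selects. Write $\bT=\bH_{\cI,\cJ}$, $\ba^\top=\bH_{i,\cJ}$ and $\bc=\bH_{\cI,j}$, and use bars for the corresponding parts of $\oH$.

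For any admissible pair, passing between $\bH$ and $\oH$ changes each of these three parts by at most $d\eta\le\gamma$ in norm. The selected pair is a maximizer, so comparison with the pair of Proposition~\ref{prop:pattern} gives $\sigma_d(\oT)\ge2\gamma$. Hence $\sigma_d(\bT)\ge\gamma$.

Let $\Theta,\Phi$ be the square matrices with columns $\theta(\bu_k)$, $k\in\cI$, and $\phi(\bv_\ell)$, $\ell\in\cJ$. They are invertible because $\bT=\Theta^\top\Phi$ is. Thus
\[
\ba^\top\bT^{-1}\bc=\theta(\bu_i)^\top\Phi\,(\Theta^\top\Phi)^{-1}\,\Theta^\top\phi(\bv_j)=h_{ij}.
\]
Subtracting this from $\hat h_{ij}=\bar\ba^\top\oT^{-1}\bar\bc$ gives
\[
\hat h_{ij}-h_{ij}=(\bar\ba-\ba)^\top\oT^{-1}\bar\bc+\ba^\top\oT^{-1}(\bar\bc-\bc)+\ba^\top\oT^{-1}(\bT-\oT)\bT^{-1}\bc .
\]
Since $\eta\le\gamma\le dB^2$, the vectors $\ba,\bc,\bar\bc$ have norm at most $R=2d^{3/2}B^2$, and $R\ge\gamma$. So each of the three terms is at most $d\eta R^2/\gamma^2=4d^4B^4\eta/\gamma^2$ in absolute value. \qed

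\section{Helper Lemmas}\label{app:helper}

\begin{lemma}[Tail bounds]\label{lem:tails}
Each of the following conclusions fails with probability at most $e^{-3\Lambda}$.
\begin{itemize}
\item[(a)] Let $\bZ_s$ be finitely many independent centered random matrices of size $d_1\times d_2$, with $d_1,d_2\le n$ and $\norm{\bZ_s}\le1$. If $v\ge\max\{\Lambda,\norm{\sum_s\EE\bZ_s\bZ_s^\top},\norm{\sum_s\EE\bZ_s^\top\bZ_s}\}$, then $\norm{\sum_s\bZ_s}\le5\sqrt{v\Lambda}$.
\item[(b)] If a sum of independent Bernoulli variables has mean at least $\mu\ge24\Lambda$, then the sum is at least $\mu/2$.
\item[(c)] An average of $N$ independent centered $\sigma^2$-sub-gaussian variables is at most $3\sigma\sqrt{\Lambda/N}$ in absolute value.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:tails}.} The matrix Bernstein inequality \cite[Theorem~1.6]{Tropp} states that
\[
\PP\Big(\Big\lVert\sum_s\bZ_s\Big\rVert\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
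\]
At $t=5\sqrt{v\Lambda}\le5v$, the right side is at most $2ne^{-4\Lambda}\le e^{-3\Lambda}$. In (b), Chernoff's inequality bounds the failure probability by $e^{-\mu/8}$. In (c), the sub-gaussian tail inequality bounds it by $2e^{-9\Lambda/2}$. \qed

\begin{lemma}\label{lem:onto}
Every continuous injection $\cS^{d-1}\to\cS^{d-1}$ is onto.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:onto}.} This is classical. If the map missed a point, stereographic projection from that point would give a continuous injection $\cS^{d-1}\to\RR^{d-1}$. But by the Borsuk--Ulam theorem \cite{Mat}, every continuous map $\cS^{d-1}\to\RR^{d-1}$ takes the same value at some pair of antipodal points. \qed

\end{document}
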